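# Limits of dual regularization for variational inequalities of the second kind

Claude

*Autonomous unpublished manuscript*

Function space semismooth Newton methods for variational inequalities of the second kind use a regularization, with parameter $\gamma$, which lifts the dual variable into a Hilbert space $\mathbb H$ providing a norm gap. The accuracy lost in this step is studied. For scalar and vector Bingham problems in dimension $d\in\{2,3\}$ it is shown that, for every regularization with $\mathbb H\subset L^r$, the worst primal error over a fixed ball of bounded loads is at least of order $\gamma^{-1/(d+1-2d/r)}$. For the scalar problem on a cube this order is attained whenever $2d/(d-1)<r<\infty$. Under the hypothesis of De los Reyes and Hintermüller, the order $\gamma^{-2/(d+2)}$ fails for some bounded load, so the classical order $\gamma^{-1/2}$ is always lost. Finally, for the $H_0^1$ regularization in a convex pipe, loads in $L^t$, $t<2$, are constructed for which the regularized dual variables accumulate at every dual solution with zero normal trace.

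*Keywords:* Variational inequalities of the second kind; dual regularization; norm gap; lower bounds.

## 1. Introduction

Variational inequalities (VIs) of the second kind describe processes with a threshold. A visco-plastic fluid is sheared only where its stress reaches the yield value, and a total variation model keeps an image flat unless the data force it to vary. A typical instance is the minimization of

$$P(y)=\tfrac12a(y,y)-\langle\ell,y\rangle+\int_\Omega|By|\,dx,\tag{1.1}$$

where $a$ is a coercive form, $\ell$ a load, and $B$ the gradient or its symmetric part. The last term is usually smoothed by means of a large parameter $\gamma$. For the classical smoothings the resulting error in $y$ is $O(\gamma^{-1/2})$ for every load; see [8].

Semismooth Newton methods for such smoothed problems were proposed in [6, 14], with a finite-dimensional analysis. In function space one needs a norm gap, because the max-operator is Newton differentiable only from $L^r$ into a Lebesgue space of smaller exponent [11, 15]. De los Reyes and Hintermüller [7] create this gap by penalizing the constraint of the Fenchel dual and adding a term $\frac1{2\gamma}\|Cp\|^2$, which lifts the dual variable $p$ into a Hilbert space $\mathbb H$. They obtain locally superlinear convergence for fixed $\gamma$, and a consistency theorem, without a rate, for $\gamma\to\infty$.

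The approach was carried over to elasto-plasticity in [13], and the density properties behind consistency were analyzed in [12]. Dual solutions can be irregular: in a denoising example from [1], none is Hölder continuous with exponent above $1/2$. Such an example excludes particular spaces, whereas [7] leaves the choice of $(\mathbb H,C)$ to the user. We know of no published rate, upper or lower, for this scheme applied to (1.1).

In this paper we ask how far the consistency theorem [7, Thm. 3.1] can be improved. For $d\in\{2,3\}$ and $2\le r\le\infty$ put

$$\theta(r)=\frac1{d+1-2d/r}.$$

We show that no pair $(\mathbb H,C)$ with $\mathbb H\subset L^r$ achieves a better primal rate than $\gamma^{-\theta(r)}$ for all bounded loads. The operator $C$ need not be local or translation invariant. Under the hypothesis of [7], even the rate $\gamma^{-2/(d+2)}$ fails. For the scalar Bingham problem on a cube, the exponent $2/(d+2)$ is optimal, and so is $\theta(r)$ for $2d/(d-1)<r<\infty$. The obstruction is nonlinear. At the onset of flow, a change of size $\delta$ in the load can force a change of size $\sqrt\delta$ in the stress, in very many independent directions, while the regularized stress is Lipschitz in the load.

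For the dual variable the answer is negative. We show that the weak convergence of the whole family, asserted in [7, Thm. 3.1], fails for some unbounded loads in the pipe flow application of that paper. The convergence of the primal variable is not affected by this example.

The paper is organized as follows. Section 2 introduces the regularized dual and three basic estimates. The lower bounds are proved in Section 3, and matching upper bounds in Section 4. Section 5 treats the dual variables, and Section 6 collects consequences and open cases.

## 2. Problem statement and duality

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. We consider

- the *scalar case*: $Y=H^1_0(\Omega)$ and $B=\nabla$;
- the *vector case*: $Y=\{y\in H_0^1(\Omega,\mathbb R^d):\operatorname{div}y=0\}$ and $By=\frac12(\nabla y+\nabla y^\top)$.

We write $\mathbb L^2$ for $L^2(\Omega,\mathbb R^d)$, respectively $L^2(\Omega,\mathbb R^{d\times d})$. Further, $(\cdot,\cdot)$ and $\|\cdot\|$ are the $L^2$ inner product and norm, and $|\cdot|$ is the Euclidean or Frobenius norm. The form $a$ is symmetric, continuous and coercive on $Y$. The norm $\|y\|_Y=a(y,y)^{1/2}$ is equivalent to $\|By\|$ by the Poincaré and Korn inequalities. The yield stress has been scaled to one. In Sections 2 and 3, the constants in $\lesssim$ depend only on $\Omega$ and $a$.

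For $\ell\in Y^*$ let $\bar y$ minimize (1.1). For $p\in\mathbb L^2$ define $y(p)\in Y$ by

$$a(y(p),v)+(p,Bv)=\langle\ell,v\rangle\quad\text{for all }v\in Y.\tag{2.1}$$

The dual problem is to minimize $\frac12\|y(p)\|_Y^2$ subject to $|p|\le1$ a.e. (our sign of $p$ is that of a stress). Its solutions are the feasible $\bar p$ with $y(\bar p)=\bar y$, and they satisfy $\bar p\cdot B\bar y=|B\bar y|$.

A *regularization* is a Hilbert space $\mathbb H$, continuously embedded in $\mathbb L^2$, together with a linear operator $C$ into an $L^2$ space such that $\|C\cdot\|$ is an equivalent norm on $\mathbb H$. For $\gamma\ge1$ let $p_\gamma$ solve

$$\text{minimize }\ J_\gamma(p)=\frac12\|y(p)\|_Y^2+\frac\gamma2\|(|p|-1)^+\|^2+\frac1{2\gamma}\|Cp\|^2\quad\text{over }p\in\mathbb H,\tag{$DP_\gamma$}$$

and put $y_\gamma=y(p_\gamma)$. With $\lambda_\gamma=\gamma(|p_\gamma|-1)^+p_\gamma/\max(1,|p_\gamma|)$, the optimality condition is

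$$(\lambda_\gamma,q)+\gamma^{-1}(Cp_\gamma,Cq)=(By_\gamma,q)\quad\text{for all }q\in\mathbb H.\tag{2.2}$$

For the problems considered here, the Newton analysis of [7] assumes its condition (4.1)(b), which implies that

$$(C^*C)^{-1}\text{ is bounded from }\mathbb L^2\text{ to }L^\infty.\tag{2.3}$$

To measure the norm gap of an arbitrary regularization we set

$$\|q\|_\gamma^2=\|B^*q\|_{Y^*}^2+\frac1\gamma\|Cq\|^2,\qquad\|\xi\|_{\gamma,*}=\sup_{q\in\mathbb H}\frac{(\xi,q)}{\|q\|_\gamma},\qquad\beta_r(\gamma)=\sup_{q\in\mathbb H}\frac{\|q\|_{L^r}^2}{\|q\|_\gamma^2}.$$

Thus $\beta_r(\gamma)$ is the norm, from $L^{r'}$ to $L^r$, of the smoothing operator $D_\gamma^{-1}$ of [7]. If $\mathbb H\subset L^r$, then $\beta_r(\gamma)=O(\gamma)$.

**LEMMA 2.1** If $p_\gamma,p'_\gamma$ belong to the loads $\ell,\ell'$, then $\|p_\gamma-p_\gamma'\|_\gamma\le\|\ell-\ell'\|_{Y^*}$.

*Proof.* Test the difference of the two equations (2.2) with $q=p_\gamma-p'_\gamma$. The penalty term is monotone, so (2.1) gives

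$$\gamma^{-1}\|Cq\|^2\le\langle B^*q,y_\gamma-y'_\gamma\rangle\le\|B^*q\|_{Y^*}\|\ell-\ell'\|_{Y^*}-\|B^*q\|_{Y^*}^2.\qquad\square$$

At the onset of flow, an accurate velocity forces an accurate stress.

**LEMMA 2.2** Let $v\in Y$ with $\|Bv\|_\infty\lesssim1$. Let $|\bar p|\le1$ and $\bar p\cdot Bv=|Bv|$ a.e., and let $\ell=B^*\bar p$. Then $\bar y=0$ and

$$\int_{\{|Bv|\ge1/4\}}|p_\gamma-\bar p|^2\,dx\lesssim\|y_\gamma\|_Y.$$

*Proof.* Since $\langle\ell,y\rangle\le\int|By|$ for all $y$, we have $\bar y=0$. Put $\rho=(|p_\gamma|-1)^+$. Taking $q=p_\gamma$ in (2.2) and using (2.1), we get

$$\int(\rho+\rho^2)\le(By_\gamma,p_\gamma)\le(\bar p,By_\gamma)\lesssim\|y_\gamma\|_Y.$$

Let $\hat p=p_\gamma/\max(1,|p_\gamma|)$, so that $|p_\gamma-\hat p|=\rho$. Where $Bv\ne0$ we have $\bar p=Bv/|Bv|$ and $|\hat p-\bar p|^2\le2(1-p_\gamma\cdot\bar p)+2\rho$. The assertion now follows from

$$\int|Bv|(1-p_\gamma\cdot\bar p)=(\bar p-p_\gamma,Bv)=a(y_\gamma,v)\lesssim\|y_\gamma\|_Y.\qquad\square$$

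Upper bounds will come from the usual duality gap argument.

**LEMMA 2.3** For all $v\in Y$ and all $q\in\mathbb H$ with $|q|\le1$,

$$\|y_\gamma-\bar y\|_Y^2\le\|y(q)-v\|_Y^2+2\int(|Bv|-q\cdot Bv)+\gamma^{-1}\big(\|Cq\|^2+\|B\bar y\|^2\big).$$

*Proof.* By (2.1), for all $p$ and $v$,

$$\tfrac12\|y(p)\|_Y^2+P(v)=\tfrac12\|y(p)-v\|_Y^2+\int(|Bv|-p\cdot Bv).$$

For the pair $(p_\gamma,\bar y)$ the integral is at least $-\frac\gamma2\|(|p_\gamma|-1)^+\|^2-\frac1{2\gamma}\|B\bar y\|^2$. Hence

$$\tfrac12\|y_\gamma-\bar y\|^2_Y-\tfrac1{2\gamma}\|B\bar y\|^2\le J_\gamma(p_\gamma)+P(\bar y)\le J_\gamma(q)+P(v).$$

Now apply the identity to $(q,v)$. $\square$

For $\mathbb H=\mathbb L^2$ and $C=\mathrm{id}$, where there is no norm gap, the choice $(q,v)=(\bar p,\bar y)$ gives the classical rate $\gamma^{-1/2}$ for every $\ell\in Y^*$.

## 3. Lower bounds

### 3.1 Construction of the loads

We may assume $\mathbb B(0,2r_0)\subset\Omega$ for some $r_0>0$. Write $u\odot w=\frac12(u\otimes w+w\otimes u)$. Let $E=e_d$ in the scalar case and $E=\sqrt2\,e_1\odot e_d$ in the vector case, so that $|E|=1$.

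**LEMMA 3.1** There are smooth $v_0\in Y$ and $p_0$, compactly supported in $\mathbb B(0,r_0)$, with $|p_0|\le1$ and $p_0\cdot Bv_0=|Bv_0|$, and with $Bv_0=E$ on an axis-parallel cube $Q$.

*Proof.* Let $\varrho=|x|$, except in the vector case with $d=3$, where $\varrho$ is the distance to the circle $\{x_3=0,\ |x|=r_0/2\}$. Let $g\not\equiv0$ be smooth, nonincreasing, constant near $0$, and zero on $[r_0/8,\infty)$.

In the scalar case put $v_0=g(\varrho)$. In the vector case put $v_0=g(\varrho)\tau$, where $\tau=x_1e_2-x_2e_1$. This field is divergence free because $\tau\perp\nabla\varrho$. Then $Bv_0$ is a nonnegative multiple of $-\nabla\varrho$, respectively of $-\sqrt2\,(\tau/|\tau|)\odot\nabla\varrho$. These are smooth unit fields on $\{0<\varrho<r_0/4\}$. Multiplying them by a cutoff equal to one on $\operatorname{supp}g'(\varrho)$ gives $p_0$.

Fix $x_0$ with $Bv_0(x_0)\neq0$. After an orthogonal change of coordinates and a multiplication of $v_0$ by a positive constant, $Bv_0(x_0)=E$. Let $w$ be $v_0$ minus its first order Taylor polynomial at $x_0$. Let $\chi$ be a standard cutoff for the balls $\mathbb B(x_0,\varepsilon)\subset\mathbb B(x_0,2\varepsilon)$.

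In the scalar case subtract $\chi w$ from $v_0$. In the vector case the Poincaré lemma gives $w=\operatorname{curl}\Psi$ with a smooth $\Psi=O(|x-x_0|^3)$, and we subtract $\operatorname{curl}(\chi\Psi)$. Now $Bv_0=E$ on the smaller ball and $Bv_0=E+O(\varepsilon)$ on the larger one. For small $\varepsilon$ we redefine $p_0=Bv_0/|Bv_0|$ there. $\square$

A *cell* of width $h$ is an axis-parallel box in $Q$ with side $h^2$ in the direction $e_d$ and side $h$ in the other directions. This is the scaling of Knapp's example in Fourier analysis, and of the touching discs in [1]. Let $z\in(-\frac12,\frac12)^d$ be the rescaled coordinates of the cell.

Fix a nonzero $\Phi\in C_c^\infty((-\frac12,\frac12)^d)$, even in $z_d$, with $|\Phi_{dd}|\le\frac12$. Subscripts on $\Phi$ denote derivatives. Given a sign $\sigma=\pm1$, put $\psi(x)=\sigma h^4\Phi(z)$. We add to $v_0$ the function $\partial_d\psi$ in the scalar case, and the divergence free field $\sqrt2(\partial_d\psi\,e_1-\partial_1\psi\,e_d)$ in the vector case. On the cell the sum $v$ satisfies

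$$Bv=(1+\sigma\Phi_{dd})E+\sigma hG(z)+\sigma h^2G'(z).$$

Here $G'$ is smooth and supported in $\operatorname{supp}\Phi$, and

$$G=\sum_{i<d}\Phi_{id}e_i,\qquad\text{respectively}\qquad G=\sqrt2\Big(\sum_{i<d}\Phi_{id}\,e_1\odot e_i-\Phi_{1d}\,e_d\otimes e_d\Big).$$

Note that $G\not\equiv0$, $G\cdot E=0$, and $G$ is the $z_d$-derivative of a test field. From now on $h\le h_0$, with a small constant $h_0$. Then $|Bv|\ge\frac14$ on the cell, and Taylor expansion in $h$ gives

$$\bar p:=\frac{Bv}{|Bv|}=E+hG_\sigma(z)+h^2R_\sigma(z,h),\qquad G_\sigma=\frac{\sigma G}{1+\sigma\Phi_{dd}},\tag{3.1}$$

where $R_\sigma$ is smooth up to $h=0$ and vanishes for $z\notin\operatorname{supp}\Phi$. The stress has changed by order $h$. We show next that the load changes only by order $h^2$ in $Y^*$.

**LEMMA 3.2** The contribution of the cell to $B^*\bar p$ is represented by a smooth function $f=h^2\operatorname{div}\Theta$, where $\Theta$ is compactly supported in the cell and $\|f\|_\infty+\|\Theta\|_\infty\lesssim1$.

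*Proof.* Put $\tilde G=G_\sigma$ in the scalar case. In the vector case put $\tilde G=G_\sigma-(e_d\cdot G_\sigma e_d)I$, and note that $B^*$ annihilates multiples of $I$. In both cases $\tilde Ge_d=0$, where $\tilde Ge_i$ denotes the $i$th component or column. The contribution is therefore

$$f=-\sum_{i<d}\partial_{z_i}(\tilde Ge_i)-h^2\operatorname{div}_xR_\sigma,$$

which is uniformly bounded. Since $\tilde G$ is odd in $z_d$, the sum equals $\partial_{z_d}=h^2\partial_{x_d}$ applied to a bounded function supported in the cell. $\square$

A *generation* is a finite family of disjoint cells of equal width. Given finitely or countably many mutually disjoint generations, we perturb $(v_0,p_0)$ as above in every cell, with independent uniform signs. We then transport the whole configuration by one random rigid motion $x\mapsto Ox+b$. Here $O$ is uniform in $SO(d)$ and $b$ is uniform in $\mathbb B(0,r_0)$, independently of each other and of the signs.

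The perturbations have disjoint supports, so their sums converge in $Y$ and $\mathbb L^2$. We obtain a random pair $(v,\bar p)$ satisfying the hypotheses of Lemma 2.2. By Lemma 3.2, the load $\ell=B^*\bar p$ satisfies $\|\ell\|_\infty\le M$ with $M=M(\Omega)$. It belongs to $C_c^\infty$ if there are finitely many cells.

### 3.2 Averaging

For a cell $k$ let $G_k$ be the field $G(z)$, extended by zero and transported by the rigid motion. Define

$$\pi(\gamma,h)=h^{1-d}\sup_k\mathbb E\|G_k\|_{\gamma,*}^2,$$

where the supremum is over all cells of width $h$ in $Q$.

**PROPOSITION 3.3** There is $c_0=c_0(\Omega,a)>0$ with the following property. If one of the generations consists of $N$ cells of width $h$ and total volume $\vartheta=Nh^{d+1}$, then

$$\mathbb P\big(\|y_\gamma\|_Y\le c_0\vartheta h^2\big)^2\lesssim N^{-1}+\pi(\gamma,h).$$

*Proof.* Resample the signs $\sigma_k$ of this generation, keep all other random choices, and mark the new objects by a prime. Let $\mathcal E,\mathcal E'$ be the event in the statement and its counterpart. They are conditionally independent with the same conditional probability. Hence $\mathbb P(\mathcal E)^2\le\mathbb P(\mathcal E\cap\mathcal E')$.

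By Chebyshev's inequality, at least $N/4$ signs differ, except with probability at most $4/N$. Suppose that they do, and that $\mathcal E\cap\mathcal E'$ occurs. Put $\xi=\sum_k(\sigma_k-\sigma_k')G_k$, so that $\vartheta\lesssim\|\xi\|^2\lesssim\vartheta$. Since $G_1-G_{-1}=2G/(1-\Phi_{dd}^2)$, (3.1) gives

$$(\bar p-\bar p',\xi)\ge h\|\xi\|^2-O(h^2\vartheta)\gtrsim h\vartheta.$$

By Lemma 2.2, both $(p_\gamma-\bar p,\xi)$ and $(p'_\gamma-\bar p',\xi)$ are $O(\sqrt{c_0}\,h\vartheta)$. For small $c_0$ it follows that $(p_\gamma-p_\gamma',\xi)\gtrsim h\vartheta$.

On the other hand, Lemmas 2.1 and 3.2 give $\|p_\gamma-p_\gamma'\|_\gamma\lesssim h^2\vartheta^{1/2}$. Consequently, $\|\xi\|_{\gamma,*}^2\gtrsim\vartheta h^{-2}$.

The differences $\sigma_k-\sigma'_k$ are independent with mean zero and variance two, and $\|\cdot\|_{\gamma,*}$ is a Hilbert seminorm. Thus

$$\mathbb E\|\xi\|_{\gamma,*}^2=2\sum_k\mathbb E\|G_k\|_{\gamma,*}^2\le2\vartheta h^{-2}\pi(\gamma,h).$$

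Markov's inequality completes the proof. $\square$

The rigid motion spreads $G_k$ evenly over the frequencies up to order $h^{-2}$. This allows us to bound $\pi$ without knowing the structure of $C$.

**LEMMA 3.4** Let $\delta=h^2$.

(i) For $2\le r\le\infty$ we have $\pi(\gamma,h)\lesssim\beta_r(\gamma)\,\delta^{1/\theta(r)}$.

(ii) If (2.3) holds, then $\pi(\gamma,h)\le\gamma\,\varepsilon(\delta)\,\delta^{(d+2)/2}$, where $\varepsilon$ is independent of $\gamma$ and $\varepsilon(\delta)\to0$ as $\delta\to0$.

(iii) If $\mathbb H\subset H^1$, then $\pi(\gamma,h)\le c\gamma\delta^3$ with $c$ independent of $\gamma$ and $h$.

*Proof.* Since $\mathbb H$ embeds injectively in $\mathbb L^2$, it is separable. Let $(f_i)$ be an orthonormal basis of $(\mathbb H,\|\cdot\|_\gamma)$, extended by zero to $\mathbb R^d$. Then $\|\xi\|_{\gamma,*}^2=\sum_i(\xi,f_i)^2$. Put

$$\mu(\zeta)=\sum_i|\hat f_i(\zeta)|^2,\qquad m(R)=\int_{|\zeta|\le R}\mu\,d\zeta.$$

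We extend the integration over $b$ to $\mathbb R^d$ and apply Plancherel's theorem. With $\eta=O^\top\zeta=(\eta',\eta_d)$ this gives

$$\mathbb E\|G_k\|^2_{\gamma,*}\lesssim h^{2d+2}\int\mathbb E|\hat G(h\eta',\delta\eta_d)|^2\,\mu(\zeta)\,d\zeta.$$

Let $|\zeta|=R$. As $G$ is the $z_d$-derivative of a test field,

$$|\hat G(h\eta',\delta\eta_d)|^2\lesssim(\delta R)^2(1+\delta R)^{-5}(1+h|\eta'|)^{-d}.$$

The mean of the last factor over the sphere $|\eta|=R$ is $\lesssim(hR)^{1-d}=h^{d-1}(\delta R)^{1-d}$. Since $d\in\{2,3\}$, the expectation under the integral is $\lesssim h^{d-1}(1+\delta R)^{-4}$. Therefore

$$\pi(\gamma,h)\lesssim\delta^{d+1}\sum_{j\ge0}2^{-4j}\,m(2^j/\delta).\tag{3.2}$$

Fix a real $K\in C_c^\infty(\mathbb R^d)$ with $|\hat K|\ge1$ on the unit ball, and put $K_R=R^dK(R\,\cdot)$ for $R\ge1$. Let $(E_j)$ be an orthonormal basis of $\mathbb R^d$, respectively $\mathbb R^{d\times d}$. By Plancherel's theorem,

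$$m(R)\lesssim\sum_i\|K_R*f_i\|_{L^2(\mathbb R^d)}^2=\sum_j\int\|K_R(x-\cdot)E_j\|_{\gamma,*}^2\,dx.\tag{3.3}$$

Only $x$ in a fixed bounded set contribute. Since $\|\xi\|_{\gamma,*}^2\le\beta_r(\gamma)\|\xi\|^2_{L^{r'}}$, we get $m(R)\lesssim\beta_r(\gamma)R^{2d/r}$. Now (3.2) proves (i).

Under (2.3), the positive operator $T=(C^*C)^{-1}$ is Hilbert–Schmidt on $\mathbb L^2$, because $\Omega$ has finite measure. Let $(t_i,\varphi_i)$ be its orthonormal eigenpairs, and put $a_i=\|K_R*\varphi_i\|^2_{L^2(\mathbb R^d)}$. Young's inequality gives $a_i\lesssim1$, and Bessel's inequality gives $\sum_ia_i\lesssim R^d$. Since $\|\xi\|^2_{\gamma,*}\le\gamma(T\xi,\xi)$, (3.3) yields, for every $n$,

$$\frac{m(R)}\gamma\lesssim\sum_it_ia_i\lesssim\sum_{i\le n}t_i+\Big(\sum_{i>n}t_i^2\Big)^{1/2}R^{d/2}.$$

Thus $m(R)/\gamma=o(R^{d/2})$ uniformly in $\gamma$, and (3.2) proves (ii).

Finally, $G_k$ is $h^2$ times a directional derivative of a bounded field supported in the transported cell. If $\mathbb H\subset H^1$, integration by parts gives $\|G_k\|^2_{\gamma,*}\le c\gamma h^4h^{d+1}$, which is (iii). $\square$

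### 3.3 Main results

**THEOREM 3.5** In the scalar and in the vector case there are $M,c>0$, depending only on $\Omega$ and $a$, such that for every regularization, every $\gamma\ge1$ and every $r\in[2,\infty]$,

$$\sup\big\{\|y_\gamma-\bar y\|_Y:\ \ell\in C_c^\infty,\ \|\ell\|_\infty\le M\big\}\ge c\,(1+\beta_r(\gamma))^{-\theta(r)}.$$

*Proof.* We may assume $\beta_r(\gamma)<\infty$. Use one generation with $h^2=c_1(1+\beta_r(\gamma))^{-\theta(r)}$, filling at least half of $Q$. This is possible for small $c_1$. Since $\theta(r)\le1$, Lemma 3.4(i) gives $\pi(\gamma,h)\lesssim c_1$, and also $N^{-1}\lesssim c_1$. For small $c_1$ the probability in Proposition 3.3 is less than one. As $\bar y=0$, some realization of the load has the asserted error. $\square$

The constants do not depend on $(\mathbb H,C)$. The bound therefore also covers regularizations which vary with $\gamma$, such as those with a separate Tikhonov parameter. For a fixed regularization one load suffices.

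**THEOREM 3.6** In the scalar or vector case, fix a regularization and a positive function $\eta(\gamma)$. Assume one of the following:

(i) $\mathbb H\subset L^r$ for some $r\in[2,\infty]$, and $\eta(\gamma)=o(\gamma^{-\theta(r)})$;

(ii) condition (2.3) holds, and $\eta(\gamma)=\gamma^{-2/(d+2)}$;

(iii) $\mathbb H\subset H^1$, and $\eta(\gamma)=o(\gamma^{-1/3})$.

Then there is a load with $\|\ell\|_\infty\le M$ such that

$$\limsup_{\gamma\to\infty}\frac{\|y_\gamma-\bar y\|_Y}{\eta(\gamma)}=\infty.$$

*Proof.* In each case Lemma 3.4 shows that $\pi(\gamma,\sqrt{L\eta(\gamma)})\to0$ as $\gamma\to\infty$, for every fixed $L>0$. Divide $Q$ into slabs $Q_j$ of volume $2^{-j}|Q|$, $j\ge1$, and put $h_j^2=j2^j\eta(\gamma_j)$.

Choose $\gamma_j\ge j$ so large that a generation of width $h_j$ fills at least half of $Q_j$, and that the probability in Proposition 3.3, for this generation and $\gamma=\gamma_j$, is at most $4^{-j}$. That bound does not depend on the other generations. With positive probability none of these events occurs, and then $\|y_{\gamma_j}\|_Y\gtrsim j\,\eta(\gamma_j)$ for all $j$. $\square$

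## 4. Optimal regularizations

In this section we consider the scalar case with $\Omega=(0,1)^d$ and $a(y,v)=(\nabla y,\nabla v)$. Let $\mathbb T=(\mathbb R/2\mathbb Z)^d$ carry normalized measure. Functions on $\Omega$ are extended to $\mathbb T$ oddly in each variable. Fields are extended with the parity of gradients, so that $p_i$ is even in $x_i$ and odd in the other variables.

For $s\ge0$ let $\mathbb H^s$ consist of the fields whose extension lies in $H^s(\mathbb T)$, and let $C=(I-\Delta)^{s/2}$. For $s=1$ these are the $H^1$ fields with zero tangential trace. If $s=d(\frac12-\frac1r)$ with $r<\infty$, then $\mathbb H^s\subset L^r$ and $\theta(r)=1/(1+2s)$. Condition (4.1)(b) of [7] holds for $s>d/4$, with $\hat{\mathbb H}=\mathbb H^{2s}$.

We need a compensation estimate. For planar unit vector fields, the gain of half a derivative from an $L^2$ bound on the divergence is proved in [4]; see [9] for the Burgers equation. The following variant uses the trigonometric entropies of the eikonal equation (cf. [10]). Its constants are absolute.

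**LEMMA 4.1** Let $p\in C^\infty(\mathbb T,\mathbb R^d)$ with $|p|\le1$, and let $0\le\Gamma\in L^2(\mathbb T)$. Suppose that, wherever $p\ne0$, we have $|\nabla|p||\le\Gamma$ and $|\partial_\tau p|\le\Gamma$ for all unit vectors $\tau\perp p$. Then

$$\sum_{|\zeta|\ge R}|\hat p(\zeta)|^2\lesssim\|\Gamma\|/R\quad\text{for all }R>0.$$

*Proof.* Let $\Pi=\mathbb R^2$ if $d=2$, and let $\Pi$ be a uniformly random plane through the origin if $d=3$. We identify $\Pi$ with $\mathbb C$ and denote projection onto $\Pi$ by a prime. Put $\kappa=|p'|/|p|$, with $\kappa=1$ where $p=0$. Since $\mathbb E\kappa^{-3/2}\lesssim1$ pointwise, almost surely $1/\kappa\in L^{3/2}$. Moreover, $\Lambda=\|\Gamma/\kappa\|_{L^{3/2}}$ satisfies $\mathbb E\Lambda\lesssim\|\Gamma\|$.

For $n\ge1$ let $U_n=|p|\,\omega^n/n$, where $\omega=p'/|p'|$, and let $U_n=0$ where $p'=0$. As a function of $p$, $U_n$ has gradient $O(1/\kappa)$. Multiplying by a cutoff of $\kappa/\varepsilon$ makes it Lipschitz and preserves this bound. Letting $\varepsilon\to0$, we find by dominated convergence that $U_n\in W^{1,3/2}(\mathbb T)$. Its gradient is given by the chain rule where $p'\neq0$ and vanishes a.e. elsewhere.

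Let $\partial,\bar\partial$ be the complex derivatives along $\Pi$, and for $n\ge2$ put $g_n=\partial U_{n+1}-\bar\partial U_{n-1}$. Writing locally $\omega=e^{i\varphi}$ and $\tau=i\omega$, we compute

$$g_n=|p|\,\omega^n\partial_\tau\varphi+\frac{\omega^{n+1}}{n+1}\partial|p|-\frac{\omega^{n-1}}{n-1}\bar\partial|p|.$$

Since $\tau\perp p$, we have $|p'||\partial_\tau\varphi|\le\Gamma$. Hence $\|g_n\|_{L^{3/2}}\le2\Lambda$.

Fix $\rho>0$ and $\phi\in C_c^\infty(\mathbb C\setminus\{0\})$ with $0\le\phi\le1$ and $\phi=1$ on $\{1\le|z|\le2\}$. Put

$$X_n^2=\sum_\zeta\phi(\zeta'/\rho)^2|\hat U_n(\zeta)|^2\le n^{-2},\qquad X=\sup_nX_n.$$

We have $\hat g_n=\frac i2(\overline{\zeta'}\hat U_{n+1}-\zeta'\hat U_{n-1})$. Consequently $X_{n+1}^2-X_{n-1}^2=\operatorname{Re}\int g_n\overline{V_n}$, where

$$\hat V_n=2i\,\phi(\zeta'/\rho)^2|\zeta'|^{-2}\big(\overline{\zeta'}\hat U_{n+1}+\zeta'\hat U_{n-1}\big).$$

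The two multipliers here act as convolutions along $\Pi$ with kernels of $L^1$ norm $O(1/\rho)$. Thus $\|V_n\|_\infty\lesssim1/(\rho n)$. Also $\|V_n\|\lesssim X/\rho$, so that $\|V_n\|_{L^3}\lesssim\rho^{-1}n^{-1/3}X^{2/3}$. Summing over $n=k+1,k+3,\dots,k+2N-1$ gives

$$X_k^2\le(2N)^{-2}+c\Lambda\rho^{-1}(NX)^{2/3}\quad\text{for all }k,N\ge1.$$

If $X>0$, we choose $N=\lceil1/X\rceil$ and obtain $X^2\lesssim\Lambda/\rho$. In particular,

$$\sum_{\rho\le|\zeta'|\le2\rho}|\hat U_1(\zeta)|^2\lesssim\Lambda/\rho.\tag{4.1}$$

For $d=2$ we have $U_1=p$, and dyadic summation finishes the proof.

For $d=3$ regard $U_1$ as a field in $\mathbb R^3$, which does not change the sum in (4.1). By rotational symmetry, $\mathbb EU_1$ is a fixed positive multiple of $p$. Since $\mathbb E(|\zeta'|/|\zeta|)^{-3/2}\lesssim1$, the Cauchy–Schwarz inequality gives

$$|\hat p(\zeta)|^2\lesssim\mathbb E\big[\min(1,|\zeta'|/R)^{3/2}|\hat U_1(\zeta)|^2\big]\quad\text{for }|\zeta|\ge R.$$

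Sum over $\zeta$ and apply (4.1) with $\rho=2^jR$, $j\in\mathbb Z$. $\square$

**THEOREM 4.2** In the setting of this section let $\ell\in L^2(\Omega)$ and $\mathbb H=\mathbb H^s$. Then

$$\|y_\gamma-\bar y\|_Y\le\begin{cases}c\,\gamma^{-1/(1+2s)}&\text{if }s>1/2,\\ c\,\gamma^{-1/2}&\text{if }0\le s<1/2,\end{cases}$$

where $c$ depends only on $s$ and an upper bound for $\|\ell\|$.

*Proof.* Let $0<\delta\le1$ and $S=e^{\delta^2\Delta}$ on $\mathbb T$. Let $v$ be the minimizer with mean zero of

$$\int_{\mathbb T}\tfrac12|\nabla v|^2+W-(S\ell)v,\qquad W=(\delta^4+|\nabla v|^2)^{1/2}.$$

The Euler–Lagrange equation is uniformly elliptic, so $v$ is smooth by the De Giorgi–Nash and Schauder theorems. By uniqueness $v$ is odd in each variable, so $v\in Y$. The field $p=\nabla v/W$ satisfies

$$-\Delta v-\operatorname{div}p=S\ell,\qquad\nabla p=A\nabla^2v,\qquad A=(I-p\otimes p)/W>0.$$

As in the $H^2$ estimate of [3], $\int\Delta v\operatorname{div}p=\int\operatorname{tr}(\nabla^2v\,A\,\nabla^2v)\ge0$. Hence $\|\Delta v\|^2+\|\operatorname{div}p\|^2\le\|\ell\|^2$.

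Put $\Sigma=A^{1/2}\nabla^2v\,A^{1/2}$ and $\Gamma=|\Sigma|$. Then

$$\|\Gamma\|^2=\int\operatorname{tr}\big((\nabla p)^2\big)=\|\operatorname{div}p\|^2\le\|\ell\|^2.$$

The largest eigenvalue of $A$ belongs to the vectors $\tau\perp p$, and the smallest to $p$. The identities

$$\partial_\tau p=A^{1/2}\Sigma A^{-1/2}\tau,\qquad\nabla|p|=A^{-1/2}\Sigma A^{1/2}p/|p|$$

therefore verify the hypotheses of Lemma 4.1.

We apply Lemma 2.3 with this $v$ and $q=Sp$, which satisfies $|q|\le1$. From $-\Delta(y(q)-v)=(I-S)(\ell-\operatorname{div}p)$ we get $\|y(q)-v\|_Y\le2\delta\|\ell\|$. Moreover $|\nabla v|-p\cdot\nabla v\le\delta^2$, and

$$\int(p-q)\cdot\nabla v=-\int\operatorname{div}p\,(I-S)v\le\delta^2\|\ell\|^2.$$

Finally, Lemma 4.1 gives

$$\|Cq\|^2\le c+c\sum_{j\ge0}2^{(2s-1)j}e^{-\delta^24^j}.$$

This is $O(\delta^{1-2s})$ for $s>\frac12$ and $O(1)$ for $s<\frac12$. Choose $\delta=\gamma^{-1/(1+2s)}$, respectively $\delta=\gamma^{-1/2}$. $\square$

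## 5. Behavior of the dual variables

The proof of [7, Thm. 3.1] extracts a weakly convergent subsequence of $(p_\gamma)$ and passes to the whole family by strict convexity. For pipe flow the dual objective is not strictly convex, since $B^*=-\operatorname{div}$ has a kernel. We show that this step cannot be repaired.

As in [7, Sect. 5.2], we take the scalar case with $d=2$, $\mathbb H=H_0^1(\Omega,\mathbb R^2)$ and $C=\nabla$. We assume that $\Omega$ is convex. For $1\le t\le2$ let $Z_t$ be the closure of $C_c^\infty(\Omega,\mathbb R^2)$ in the norm $\|z\|_\infty+\|\operatorname{div}z\|_{L^t}$. A field $z\in Z_t$ defines the load $\ell=-\operatorname{div}z\in H^{-1}\cap L^t$.

If $\|z\|_\infty<1$, then $\bar y=0$, and the dual solutions with zero normal trace form the set

$$\mathcal S(z)=\{p\in\mathbb L^2:\ |p|\le1,\ \text{the zero extension of }p-z\text{ is divergence free in }\mathbb R^2\}.$$

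We first recall the standard selection property of Tikhonov regularization.

**LEMMA 5.1** If $\bar y=0$ and some dual solution lies in $\mathbb H$, then $p_\gamma$ converges in $\mathbb H$ to the dual solution $p^\dagger\in\mathbb H$ which minimizes $\|\nabla p\|$.

*Proof.* We have $J_\gamma(p_\gamma)\le\frac1{2\gamma}\|\nabla p^\dagger\|^2$. Hence $\|\nabla p_\gamma\|\le\|\nabla p^\dagger\|$, $y_\gamma\to0$ and $(|p_\gamma|-1)^+\to0$. Every weak limit point in $\mathbb H$ is thus a dual solution of minimal norm, and so equals $p^\dagger$. The norm bound makes the convergence strong. $\square$

The selected solution can be steered by very small changes of the load. The construction combines a logarithmic cutoff, as in Nirenberg's example reported in [2], with the pinning of $H^1$ functions by small discs [5].

**LEMMA 5.2** Let $1\le t<2$, $0<\eta<1$, and $p_*\in C_c^\infty(\Omega,\mathbb R^2)$ with $\|p_*\|_\infty\le1-\eta$. There is $u\in C_c^\infty(\Omega,\mathbb R^2)$ with $\|u\|_{Z_t}\le\eta$ such that Lemma 5.1 applies to $\ell=-\operatorname{div}(p_*+u)$, and $\|p^\dagger-p_*\|\le2\eta|\Omega|^{1/2}$.

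*Proof.* Take $g\in C_c^\infty(\mathbb B(0,1))$ with $0\le g\le1$, with $g=1$ on some $\mathbb B(0,\kappa)$, and with $|x||\nabla g|\le\eta/8$. A slowly varying function of $\log|x|$ will do. Fix $L>2/(2-t)$, let $h$ be small, and put $\rho=h^L$. All $O$-terms below refer to $h\to0$.

In each square of the grid $h\mathbb Z^2$ contained in $\Omega$, assign the directions $\pm e_1,\pm e_2$ to the centers of its four quarters. Denote these centers by $x_k$ and their directions by $n_k$. Set

$$c_k=(1-\eta)n_k-p_*(x_k),\qquad g_k=g((\cdot-x_k)/\rho).$$

Let $\varphi_k,\psi_k$ be the affine functions vanishing at $x_k$ with $\nabla\varphi_k=\nabla^\perp\psi_k=c_k$. Put

$$\varphi=\sum_kg_k\varphi_k,\qquad\psi=\sum_kg_k\psi_k,\qquad u=\nabla\varphi-\nabla^\perp\psi.$$

Both $\nabla\varphi$ and $\nabla^\perp\psi$ differ from $\sum_kg_kc_k$ by at most $\eta/4$. Hence $\|u\|_\infty\le\eta/2$. Also $\operatorname{div}u=\Delta\varphi$, and $\|\Delta\varphi\|_{L^t}^t=O(h^{-2}\rho^{2-t})\to0$.

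The vector $p_*(x_k)+g_kc_k$ is a convex combination of two vectors of length at most $1-\eta$. For small $h$, the field $\tilde p=p_*+\nabla\varphi\in\mathbb H$ therefore satisfies $|\tilde p|\le1$ and $-\operatorname{div}\tilde p=\ell$. So Lemma 5.1 applies.

The difference $w=p^\dagger-\tilde p$ is divergence free, whence $(\nabla w,\nabla^2\varphi)=0$. Minimality of $p^\dagger$ now gives $\|\nabla w\|^2+2(\nabla w,\nabla p_*)\le0$. Thus $\|\nabla w\|\le2\|\nabla p_*\|$, uniformly in $h$.

On $\mathbb B(x_k,\kappa\rho)$ we have $\tilde p=(1-\eta)n_k+O(\rho)$, so $|p^\dagger|\le1$ implies $n_k\cdot w\le\eta+O(\rho)$ there. Apply the Poincaré inequality on a chain of concentric discs with doubling radii. It shows that the mean of $w$ over this small disc differs from its mean over the surrounding grid square $\omega$ by $O(|\log h|\,\|\nabla w\|_{L^2(\omega)})$.

Using all four directions, the Poincaré inequality on each square, and $|w|\le2$ outside the squares, we obtain

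$$\|w\|\le\sqrt2\,\eta|\Omega|^{1/2}+O(h|\log h|)\|\nabla w\|+o(1).$$

Since $\|\nabla\varphi\|=O(\rho/h)$, the assertion holds for small $h$. $\square$

**THEOREM 5.3** In the setting of this section let $\mathcal U_t=\{z\in Z_t:\|z\|_\infty<1\}$ and $\ell=-\operatorname{div}z$.

(i) Let $1\le t<2$. For all $z$ in a dense $G_\delta$ subset of $\mathcal U_t$, every element of $\mathcal S(z)$ is the strong $\mathbb L^2$ limit of $p_{\gamma_j}$ along some sequence $\gamma_j\to\infty$. For these $z$ the family $(p_\gamma)$ has no weak limit, and along some sequence it converges weakly but not strongly.

(ii) For every $z\in\mathcal U_2$, the family $(p_\gamma)$ converges in $\mathbb H$.

*Proof.* (i) Let $(w_i)$ be a sequence of divergence free test fields which is uniformly dense among all such fields. Let $\mathcal O_{i,n}$ be the set of $z\in Z_t$ such that

$$\|z+w_i\|_\infty>1,\qquad\text{or}\qquad\|p_\gamma-z-w_i\|<1/n\ \text{ for some }\gamma>n.$$

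This set is open by Lemma 2.1.

To prove density, let $\|z+w_i\|_\infty\le1$. Approximate $z+w_i$ in $Z_t$ by a test field $p_*$ with $\|p_*\|_\infty<1$, and take $u$ from Lemma 5.2 with small $\eta$. Then $p_*+u-w_i$ is close to $z$ and belongs to $\mathcal O_{i,n}$. By Baire's theorem, $\mathcal U_t\cap\bigcap_{i,n}\mathcal O_{i,n}$ is a dense $G_\delta$ subset of $\mathcal U_t$. For $z$ in this set, every feasible $z+w_i$ is a strong cluster point of $(p_\gamma)$.

Cluster points form a closed set, so it remains to approximate a given $p\in\mathcal S(z)$ by feasible fields $z+w_i$. After a convex combination with $z$ we may assume $\|p\|_\infty<1$. Let $T_\varepsilon$ extend a field by zero, dilate its argument about an interior point of $\Omega$ so that the support shrinks by the factor $1-\varepsilon$, and mollify at scale $\varepsilon^2$.

For small $\varepsilon$, $w=T_\varepsilon(p-z)$ is a divergence free test field, and $z+w=T_\varepsilon p+(z-T_\varepsilon z)$. Since $z$ is uniformly continuous, $\|z+w\|_\infty<1$ for small $\varepsilon$, and $z+w\to p$ in $\mathbb L^2$. Finally, approximate $w$ uniformly by some $w_i$.

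For a small test function $\chi\ne0$, the fields $z+k^{-1}\nabla^\perp(\chi\sin kx_1)$, $k\ge1$, lie in $\mathcal S(z)$. They converge to $z$ weakly but not strongly. Each is a cluster point, so a diagonal choice proves the remaining assertions.

(ii) We use the following theorem of Bourgain and Brezis [2]. On a bounded Lipschitz domain in the plane, every $f\in L^2$ with mean zero is the divergence of some $u\in H^1_0\cap L^\infty$ with $\|u\|_{H^1}+\|u\|_\infty\le c\|f\|$.

Choose a test field $z_0$ close to $z$ in $Z_2$, and apply this theorem to $f=\operatorname{div}(z-z_0)$. Then $\|z_0+u\|_\infty<1$, so $z_0+u\in\mathbb H$ is a dual solution. Lemma 5.1 applies. $\square$

In (i), $\|z\|_\infty$ can be arbitrarily small. The failure of convergence thus occurs arbitrarily far below the load at which the fluid starts to move.

## 6. Applications and extensions

The results of Section 3 cover pipe flow, vector-valued Bingham flow, and the image model of [7, Sect. 5.3] without blur. By Theorem 3.6(ii), no regularization satisfying the hypothesis of [7] retains the rate $\gamma^{-1/2}$ for all bounded data in any of these applications. By Theorem 3.6(iii), the choice $C=\nabla$ cannot beat $\gamma^{-1/3}$, whatever boundary conditions are imposed.

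For the scalar problem of Section 4 and bounded loads, the two sides combine as follows.

| Class of regularizations | Best exponent, $d=2$ | Best exponent, $d=3$ | Attained |
|---|---|---|---|
| $\mathbb H\subset L^r$, $\ 2d/(d-1)<r<\infty$ | $r/(3r-4)$ | $r/(4r-6)$ | yes |
| $\mathbb H\subset H^1$ | $1/3$ | $1/3$ | yes |
| hypothesis (4.1)(b) of [7] | $1/2$ | $2/5$ | no, only approached |

In this setting the rate $\gamma^{-1/2}$ is compatible with a norm gap $r<2d/(d-1)$, and incompatible with $r>2d/(d-1)$.

Several cases are left open. We do not determine the exact rate for $r\le2d/(d-1)$. We prove no matching upper bound in the vector case, on general domains, or for $\mathbb H=H_0^1$, and the true rates there may be slower. Finally, the lower bounds concern the worst bounded load, and a particular smooth load may converge faster.
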